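# A Tight Analysis of the Batch Size and Memory of Adaptive SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods divide the gradient by a scale estimated from samples. When the samples are few, the method can stall at a non-stationary point. With noise variance $\sigma^2$, existing guarantees avoid this by using a minibatch or a window of at least order $\sigma^2/\epsilon^2$ gradients to reach accuracy $\epsilon$. We determine how many are really needed. A stateless, scale-invariant update reaches gradient norm $\epsilon$ with high probability on smooth nonconvex functions using minibatches of size $O(\sigma/\epsilon)$, or $\tilde O(\sqrt{\sigma/\epsilon})$ under sub-Gaussian noise. We prove that these sizes are optimal, and we find their exact cost in time. With batch size $n$ and $T\ge n^8$ steps, the minimax error under bounded variance is $\Theta\big(\sigma/\sqrt{n\min\{n,\ln T\}}\big)$. The lower bound allows arbitrary processing of the normalized minibatches, including any form of momentum. The same formula governs convex optimization at an unknown scale by arbitrary methods that remember $n$ gradients.

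## 1. Introduction

The main appeal of adaptive learning rates is that they work without knowledge of the noise level. Li and Orabona (2020) proved this with high probability for Delayed AdaGrad with momentum, whose learning rate depends on *all* past gradients. They left open the extension to methods such as Adam, which estimate the scale from *a limited number* of gradients. Normalized and sign methods use the current minibatch, while Adam essentially uses a recent window. Two questions about such methods have remained unanswered.

The first is how many gradients are needed. Without symmetry assumptions on the noise, the available guarantees use order $\sigma^2/\epsilon^2$ or more. Counterexamples show that a constant number is not enough, but each concerns one particular update.

The second is why these methods fail. Reddi et al. (2018) blame the short window, and assert without a general proof that every method relying on one has the same defect. Li and Orabona (2020) instead blame the dependence between the learning rate and the gradient it multiplies. A delay removes this dependence without lengthening the window.

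Here we answer both questions. We show that $n$ gradients per update, over $T$ steps, are worth a sample of size
$$N=n\cdot\min\{n,\ \ln(eT)\},$$
and no more. The best possible error is, up to constants, the largest contribution that an event of probability $1/N$ can make to the mean gradient. For $\sigma=1$, the optimal values of $n$ are as follows.

| Noise | $T$ a large power of $1/\epsilon$ | $T$ unrestricted |
|---|---|---|
| bounded variance | $\epsilon^{-2}/\ln\frac1\epsilon$ | $\epsilon^{-1}$ |
| bounded $p$-th moment | $\epsilon^{-\frac p{p-1}}/\ln\frac1\epsilon$ | $\epsilon^{-\frac p{2(p-1)}}$ |
| sub-Gaussian | $\epsilon^{-1}/\ln^{1/2}\frac1\epsilon$ | $\epsilon^{-1/2}\ln^{1/4}\frac1\epsilon$ |

**Contributions.** Theorem 1 gives a high probability guarantee for a new stateless update that attains these batch sizes in the smooth nonconvex setting. Theorem 2 determines the minimax error over all algorithms that see each minibatch up to scale. Theorem 3 determines it, for convex problems, over all deterministic updates with a window of $n$ gradients, scale-invariant or not. The full quadratic saving takes exponential time, and the theorems show that this is unavoidable.

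## 2. Related Work

**Normalized and sign methods.** Minibatches of order $\epsilon^{-2}$ are used by Hazan et al. (2015) and Bernstein et al. (2018), and in the recent parameter-free method of Marumo and Takeda (2026). Hübler et al. (2025) use order $\epsilon^{-p/(p-1)}$ under heavy tails. Hazan et al. also show that their method needs order $1/\epsilon$ samples per step, and Karimireddy et al. (2019) give counterexamples for signSGD. Cutkosky and Mehta (2020) replace the minibatch with a momentum buffer of comparable length, filled before normalization. Nayak et al. (2026) study corrections to the bias of preconditioned updates. We know of no published bound on the batch size that is tight over all update rules.

**Short memory and delayed learning rates.** The counterexamples of Reddi et al. (2018) use a rare large gradient, as ours do. See Heilman and Mohanty (2026) for a recent version. Défossez et al. (2022) obtain convergence of Adam by letting its memory grow with the horizon. Under a restriction on the learning rates, Kim (2026) lower bounds the average gradient of Adam by the inverse square root of its memory length. Delayed learning rates are studied by Zhou et al. (2019), Savarese et al. (2019) and Taniguchi et al. (2024). The guarantees in the last two works hold for any memory length, but they deteriorate with the ratio between the gradient scale and a constant in the denominator.

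**High probability bounds.** The analysis of Li and Orabona (2020) was extended to unknown smoothness by, among others, Attia and Koren (2023) and Liu et al. (2023). Their adaptive learning rates also accumulate the entire history.

**Polynomial methods.** Our tools come from other fields. Combining estimators of different sample sizes with signed weights is the jackknife (see Jiao and Han, 2020). Extrapolation by a logarithmic factor also appears in the estimation of unseen species (Orlitsky et al., 2016). Lemma 2 is a Markov inequality with restricted coefficients, in the spirit of Borwein and Erdélyi (2000) and Servedio et al. (2012). The doubling argument in Lemma 3 adapts Beigel's (1994) lower bound on perceptron weights. Obtaining indistinguishable priors by duality is standard in functional estimation (Wu and Yang, 2016).

## 3. Problem Set-Up

**Notation.** Norms are Euclidean, and $\delta_z$ is the point mass at $z$. The letters $c,C$ denote positive universal constants, which we do not optimize. Throughout, $N=n\min\{n,\ln(eT)\}$.

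**Assumptions.** Except in Section 4.3, we minimize a possibly nonconvex $f:\mathbb R^d\to\mathbb R$ with finite infimum $f^\star$, starting from $x_1$. We set $\Delta=f(x_1)-f^\star$ and assume:

- **(A)** $\nabla f$ is $M$-Lipschitz.
- **(B1)** Each oracle call at $x$ returns $g(x,\xi)$ for a fresh i.i.d. sample $\xi$, and $\mathbb E\,g(x,\xi)=\nabla f(x)$.

We say that a random vector $g$ has *noise level $\sigma$* if it satisfies whichever one of the following conditions has been fixed. Each condition comes with a function $\tau$ on $[0,1]$.

- **(B2)** (*Sub-Gaussian noise*) $\mathbb E\exp(\|g-\mathbb Eg\|^2/\sigma^2)\le e$. Here $\tau(u)=u\sqrt{\ln(e/u)}$.
- **(B2$_p$)** (*Moment of order $p\in(1,\infty]$*) The $L^p$ norm of $\|g-\mathbb Eg\|$ is at most $\sigma$. Here $\tau(u)=u^{1-1/p}$.

The oracle has noise level $\sigma$ at every point. All our results hold for each of these noise models. In each case $\tau$ is increasing and concave, with $\tau(0)=0$ and $\tau(1)=1$. For every event $E$,
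$$\mathbb E\big[\|g-\mathbb Eg\|\,\mathbf 1_E\big]\le\sigma\,\tau(\mathbb P(E)).\tag{1}$$
Under (B2$_p$) this is Hölder's inequality. Under (B2) it is Jensen's inequality conditionally on $E$.

## 4. A General Analysis for Updates with Few Gradients

Clipping at the largest norm among $n$ samples discards a tail of probability about $1/n$. We would like to discard only $1/n^2$. The law of the maximum of $j$ samples is a polynomial of degree $j$ in the tail probability, and polynomials of degree $n$ resolve distances of order $1/n^2$ near the end of an interval. A *signed* combination of learning rates can therefore imitate a sample much larger than the one we have.

**The weights.** Fix an integer $1\le k\le n/6$, and let $b=\lfloor n/(6k)\rfloor$. Let $\varphi$ be the Fejér polynomial of degree $k-1$, defined by $\varphi(\sin^2\theta)=\sin^2(k\theta)/(k\sin\theta)^2$. Define $c_1,\dots,c_{3k}$ by
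$$\psi(y):=\frac{\int_y^1(1-s)\varphi(s)^3\,ds}{\int_0^1(1-s)\varphi(s)^3\,ds}=\sum_{j=1}^{3k}c_j(1-y)^j .$$

> **Algorithm 1: Extrapolated direction**
>
> 1. **Input:** $n$ gradients. Split $6kb$ of them into $g'_1,\dots,g'_{3kb}$ and $g_1,\dots,g_{3kb}$.
> 2. For $i=1,\dots,3k$, set $r_i=\max_{l\le ib}\|g'_l\|$.
> 3. For each $r=r_i>0$, set $m_0(r)=0$ and, for $l=1,\dots,3kb$,
> $$\eta_l=\frac1{\max\{r,\|g_l\|\}},\qquad m_l(r)=(1-\eta_l\|g_l\|)\,m_{l-1}(r)+\eta_lg_l .$$
> For $r=0$, set $m_l(0)=0$.
> 4. **Output:** $F=\sum_{i,j=1}^{3k}c_ic_j\,m_{jb}(r_i)$.

Step 3 follows two choices advocated by Li and Orabona (2020): the scale $r$ is independent of the gradients it divides, and the learning rate sits inside the momentum buffer. The output is unchanged if the whole minibatch is multiplied by a positive number.

**Main lemmas.** Set
$$\kappa=e^{15k},\qquad \bar u=\frac{600}{nk},\qquad \bar\tau=\tau(\bar u).$$
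All our upper bounds follow from the next lemma.

**Lemma 1.** *Let $nk\ge600$, and let the inputs of Algorithm 1 be i.i.d. copies of a vector $g$ with mean $\bar g$ and noise level $\sigma$. Let $A=\mathbb E\|g\|\le\|\bar g\|+\sigma$. Then $\|F\|\le\kappa$, and*
$$A\,\mathbb EF=\lambda\bar g+\mathbf e\quad\text{for some }\lambda\in[\tfrac12,1]\text{ and }\|\mathbf e\|\le2\bar u\|\bar g\|+2\sigma\bar\tau .$$

All our lower bounds follow from the fact that no statistic reacts faster than this to a rare event.

**Lemma 2.** *Let $\Phi=\sum_i\Phi_i$ be a finite sum of functions of an i.i.d. sequence. Suppose that each $\Phi_i$ depends on at most $r$ terms, and that $\sum_i\sup|\Phi_i|\le B$. Given laws $Q,Q'$, let $D(u)$ be the mean of $\Phi$ when the terms have law $(1-u)Q+uQ'$. If $|D|\le S$ on $[0,1]$, where $0<S\le B$, then for all $q\in[0,1]$,*
$$|D(q)-D(0)|\le24\,q\,r\min\{r,\ln(eB/S)\}\,S .$$

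A consequence is that a minibatch can hide even the sign of its mean. Define the *shape* of a minibatch as its equivalence class under multiplication by a positive number. Let $\mathcal P_\pm(q)$ be the set of finitely supported laws on $\mathbb R$ whose mean $\bar g$ satisfies $\pm\bar g>0$ and which have noise level $6|\bar g|/\tau(q)$.

**Lemma 3.** *Let $\omega\in(0,1)$ and $0<q\le1/(48\,n\min\{n,\ln(2e/\omega)\})$. There are finitely supported priors $\pi_\pm$ on $\mathcal P_\pm(q)$ with the following property. Draw $P\sim\pi_\pm$, then draw $n$ i.i.d. samples from $P$, and let $\mu_\pm$ be the law of their shape. Then $\mathrm{TV}(\mu_+,\mu_-)\le\omega$.*

The choice $q=1/(48n^2)$ works for every $\omega>0$. All proofs are in the Appendix.

### 4.1 Stateless SGD with Small Minibatches

We first use Algorithm 1 as a replacement for the stochastic gradient.

**Theorem 1.** *Assume (A, B1) and noise level $\sigma$. Let $nk\ge4800$, $\alpha>0$ and $\delta\in(0,1)$. Let $F_t$ be the output of Algorithm 1 on $n$ gradients drawn at $x_t$, and set*
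$$x_{t+1}=x_t-\frac{\alpha}{\kappa\sqrt T}F_t .$$
*If $T\ge\kappa^2\ln^2(1/\delta)$, then with probability at least $1-\delta$,*
$$\min_{1\le t\le T}\|\nabla f(x_t)\|\le\max\left\{16\,\sigma\,\tau\!\left(\frac{600}{nk}\right),\ \frac{240\sqrt\kappa}{T^{1/4}}\left(\frac\Delta\alpha+M\alpha+\sigma\right)\right\}.$$

**Adaptivity to noise.** The method does not use $\sigma$, $M$, $\Delta$, $\delta$ or the noise model. With $k=\lfloor n/6\rfloor$, the first term is $O(\sigma/n)$ under bounded variance and $O(\sigma\sqrt{\ln n}/n^2)$ under (B2).

**Dependency on $k$.** Increasing $k$ lowers the first term, but makes $\kappa$ grow exponentially. Every bounded stateless rule faces this trade-off, even for its best iterate. We normalize rules by $F(1,\dots,1)=1$, which Algorithm 1 satisfies.

**Proposition 1.** *Let $F:\mathbb R^n\to[-\kappa,\kappa]$ be any rule with $F(1,\dots,1)=1$, for any $\kappa\ge1$. Consider $x_{t+1}=x_t-\eta_tF(\text{minibatch at }x_t)$ with deterministic $0\le\eta_t\le\bar\eta$. For every $M>0$ and $\delta\in(0,1)$, there are a convex $f$ on $\mathbb R$ satisfying (A), and an oracle satisfying (B1) with some noise level $\sigma>0$, such that with probability at least $1-\delta$,*
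$$\inf_{t\ge1}|f'(x_t)|\ge\frac\sigma{576}\,\tau\!\left(\frac1{n\min\{n,\ln(e\kappa)\}}\right).$$

### 4.2 The Optimal Batch Size

We now allow unlimited state. A *scale-invariant algorithm with batch size $n$* queries $T$ points adaptively. At each point it observes the shape of a minibatch of $n$ independent gradients. It may use any memory, computation and randomness, and it outputs any point $\hat x$. Since returning to a point amounts to enlarging its minibatch, we require the query points to be almost surely distinct, whatever the observations.

Let $\mathcal E_{\rm batch}(n,T)$ be the infimum over such algorithms of the worst value of $\mathbb E\|\nabla f(\hat x)\|$. The worst case is over all dimensions and all problems satisfying (A, B1) with $M,\Delta,\sigma\le1$.

**Theorem 2.** *For all $n,T\ge1$,*
$$\mathcal E_{\rm batch}(n,T)\ge c\,\tau(1/N).$$
*The hard problem is one-dimensional and convex. If $T\ge n^8$, then also*
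$$\mathcal E_{\rm batch}(n,T)\le C\,\tau(1/N).$$

If the noise law may be redrawn between minibatches, the proof gives the same result without the requirement of distinct points.

**Three regimes.** Define $N_\epsilon$ by $\tau(1/N_\epsilon)=\epsilon$, so that $N_\epsilon=\epsilon^{-2}$ under bounded variance. For small $\epsilon$, with constants depending on the noise model, Theorem 2 implies:

- If $n\lesssim\sqrt{N_\epsilon}$, no number of steps guarantees error $\epsilon$.
- If $\sqrt{N_\epsilon}\lesssim n\le N_\epsilon/\ln N_\epsilon$, the optimal number of steps is $\exp(\Theta(N_\epsilon/n))$.
- If $n\ge N_\epsilon/\ln N_\epsilon$, polynomially many steps suffice.

**The two forms of momentum.** Li and Orabona (2020) point out that it matters whether an adaptive learning rate is applied inside or outside the momentum buffer. If each minibatch is normalized before entering the buffer, Theorem 2 shows that no subsequent processing removes the error floor. If the buffer is normalized instead, batch size one suffices (Cutkosky and Mehta, 2020). That method compares magnitudes across steps, so its relevant resource is memory.

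### 4.3 The Optimal Memory

We turn to the constrained convex setting of Reddi et al. (2018). Let $X$ be the unit ball of $\mathbb R^d$. An *algorithm with memory $n$* starts at $x_1\in X$, draws one gradient $g_t$ at $x_t$, and sets
$$x_{t+1}=\Pi_X\big(x_t-F_t(g_t,\dots,g_{t-n+1})\big),$$
with fewer arguments when $t<n$. The $F_t$ are arbitrary deterministic measurable maps that may depend on $T$. They need not be bounded, continuous or scale-invariant.

A *problem of scale $\sigma$* consists of a convex $\sigma$-Lipschitz $f$ on $X$ and an i.i.d. oracle with noise level $\sigma$, whose mean is a subgradient of norm at most $\sigma$. Define
$$\mathcal E_{\rm mem}(n,T)=\inf_{\text{algorithms}}\ \sup_{d,\ \sigma>0}\ \sup_{\text{problems of scale }\sigma}\frac{\mathbb Ef(x_{T+1})-\min_Xf}{\sigma}.$$

**Theorem 3.** *For all $n,T\ge1$,*
$$\mathcal E_{\rm mem}(n,T)\ge c\,\tau(1/N).$$
*The hard problem is linear on $[-1,1]$, with i.i.d. gradients taking finitely many values. If $T\ge n^8$, then also*
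$$\mathcal E_{\rm mem}(n,T)\le C\,\tau(1/N).$$

**Delay versus memory.** Under bounded variance, averaged AdaGrad (Duchi et al., 2011) with a scalar learning rate has relative error $O(1/\sqrt T)$ at every scale. By Theorem 3, no fixed window gives a vanishing relative error, with or without delay. So the assertion of Reddi et al. is true for guarantees that are uniform in the scale. Uniformity matters here, since SGD tuned to a known $\sigma$ has memory one. For a general algorithm the hard $\sigma$ may be very large. For a scale-invariant one it can be taken equal to $1$.

## 5. Conclusion and Future Work

We determined how many gradients an adaptive method must combine in one update. The answer is quadratically smaller than what existing methods use, and the saving has an exact exponential price in time.

The upper bounds rely on the gradients in a minibatch being i.i.d., and they match the lower bounds for $T\ge n^8$. The minimax error for shorter horizons remains open. So does the extension of Theorem 3 to randomized algorithms and to exponentially weighted windows.

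## References

- Attia, A. and Koren, T. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.
- Beigel, R. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
- Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- Borwein, P. and Erdélyi, T. Markov–Bernstein type inequalities under Littlewood-type coefficient constraints. *Indagationes Mathematicae*, 2000.
- Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.
- Défossez, A., Bottou, L., Bach, F., and Usunier, N. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- Hazan, E., Levy, K., and Shalev-Shwartz, S. Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS*, 2015.
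- Heilman, S. and Mohanty, S. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
- Hübler, F., Fatkhullin, I., and He, N. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.
- Jiao, J. and Han, Y. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*, 2020.
- Karimireddy, S. P., Rebjock, Q., Stich, S., and Jaggi, M. Error feedback fixes signSGD and other gradient compression schemes. *ICML*, 2019.
- Kim, J. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.
- Li, X. and Orabona, F. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.
- Liu, Z., Nguyen, T. D., Nguyen, T. H., Ene, A., and Nguyen, H. High probability convergence of stochastic gradient methods. *ICML*, 2023.
- Marumo, N. and Takeda, A. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.
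- Nayak, N. et al. Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756, 2026.
- Orlitsky, A., Suresh, A. T., and Wu, Y. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- Reddi, S. J., Kale, S., and Kumar, S. On the convergence of Adam and beyond. *ICLR*, 2018.
- Savarese, P., McAllester, D., Babu, S., and Maire, M. Domain-independent dominance of adaptive methods. arXiv:1912.01823, 2019.
- Servedio, R., Tan, L.-Y., and Thaler, J. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.
- Taniguchi, S. et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. *NeurIPS*, 2024.
- Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Zhou, Z. et al. AdaShift: Decorrelation and convergence of adaptive learning rate methods. *ICLR*, 2019.

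## A. Appendix

### A.1 Details of Section 4

Every $w\in\mathbb C$ can be written as $w=\sin^2(\zeta/2)$, and then
$$|w|+|1-w|=\cosh(\operatorname{Im}\zeta).\tag{2}$$
If a polynomial $D$ has degree at most $r$ and $|D|\le S$ on $[0,1]$, then $D(\sin^2(\zeta/2))$ is a trigonometric polynomial of degree at most $r$, bounded by $S$ on the real line. Bernstein's classical growth bound gives
$$|D(w)|\le S\,e^{r|\operatorname{Im}\zeta|}.\tag{3}$$

**Proof of Lemma 1.**

*Size.* Since $\eta_l\|g_l\|\le1$, induction gives $\|m_l(r)\|\le1$. The polynomial $\sum_jc_jw^j=\psi(1-w)$ is bounded by $1$ on $[0,1]$. By (2) and (3), it is bounded by $6^{3k}$ on the unit circle. Cauchy's estimate gives $\sum_j|c_j|\le3k\,6^{3k}\le12^{3k}$. Hence $\|F\|\le12^{6k}\le\kappa$.

*A random tail probability.* Let $Y\in[0,1]$ satisfy $\mathbb P(Y\ge y)=\psi(y)$, and let $U=1-(1-Y)^{1/b}$. Then $U$ has a continuous law, with
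$$\Psi(u):=\mathbb P(U\ge u)=\sum_jc_j(1-u)^{jb}.$$
In particular $\sum_jc_j=1$. We have $\varphi(s)\le\min\{1,1/(k^2s)\}$ on $[0,1]$, and $\varphi(s)\ge4/\pi^2$ on $[0,1/k^2]$. Therefore
$$\int_0^1s\varphi^3\,ds\le\frac3{2k^4},\qquad\int_0^1(1-s)\varphi^3\,ds\ge\frac{(4/\pi^2)^3}{2k^2}\ge\frac1{31k^2}.$$
Also $U\le-\ln(1-Y)/b\le Y/(b(1-Y))$ and $b\ge n/(12k)$. It follows that $\mathbb EU\le47/(k^2b)\le\bar u$.

*The sum over $i$.* The lemma is trivial if $A=0$, so assume $A>0$. Let $G(r)=\mathbb P(\|g\|>r)$ and $R=\inf\{r\ge0:G(r)\le U\}$. For $r\ge0$,
$$\sum_ic_i\,\mathbb P(r_i\le r)=\sum_ic_i(1-G(r))^{ib}=\Psi(G(r))=\mathbb P(R\le r).$$
Thus the signed combination of the laws of the $r_i$ is the law of $R$.

*The sum over $j$.* For $r>0$, let
$$a(r)=\mathbb E\frac{\|g\|}{\max\{r,\|g\|\}}\in(0,1],\qquad\nu(r)=\frac1{a(r)}\,\mathbb E\frac g{\max\{r,\|g\|\}} .$$
Set $a(0)=1$ and $\nu(0)=0$. Note that $\|\nu(r)\|\le1$. Taking expectations in the recursion gives $\mathbb E\,m_l(r)=(1-(1-a(r))^l)\,\nu(r)$. The two halves of the minibatch are independent, so
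$$\mathbb EF=\mathbb E\big[(1-\Psi(a(R)))\,\nu(R)\big].\tag{4}$$
Let $\lambda=\mathbb E[1-\Psi(a(R))]\le1$. If $R>0$, then $a(R)\ge\lim_{r\uparrow R}G(r)\ge U$. If $R=0$, then $a(R)=1\ge U$. Since $\Psi$ is nonincreasing and $\Psi(U)$ is uniform on $[0,1]$, we get $\lambda\ge\mathbb E[1-\Psi(U)]=1/2$.

*The bias.* Let $L(r)=\mathbb E(\|g\|-r)_+$. Then $A=r\,a(r)+L(r)$. The vector $r\,a(r)\nu(r)$ is the mean of $g$ clipped at norm $r$, so it lies within $L(r)$ of $\bar g$. Hence $\|A\nu(r)-\bar g\|\le2L(r)$ for all $r\ge0$.

By (1) and $G(R)\le U$, we have $L(R)\le U\|\bar g\|+\sigma\tau(U)$. Now (4) and the concavity of $\tau$ give
$$\|A\,\mathbb EF-\lambda\bar g\|\le2\,\mathbb EL(R)\le2\bar u\|\bar g\|+2\sigma\bar\tau.\qquad\blacksquare$$

**Proof of Lemma 2.** The function $D$ is a polynomial of degree at most $r$. For complex $w$, the measure $(1-w)Q+wQ'$ has total variation norm at most $|w|+|1-w|$. Writing $y=|\operatorname{Im}\zeta|$, we get from (2) that
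$$|D(w)|\le B\cosh^r y\le Be^{ry^2/2}.$$
Let $\ell=\ln(eB/S)\ge1$ and $y_0=\sqrt{\ell/r}$. Then $|D(w)|\le S$ when $y=0$, and $|D(w)|\le Se^{3\ell/2}$ when $y=y_0$. By the three lines theorem, $|D(w)|\le e^{3/2}S$ for $y\le y_0/\ell=(r\ell)^{-1/2}$. By (3), the same bound holds for $y\le1/r$.

So, with $H=r\min\{r,\ell\}$, we have $|D(w)|\le5S$ whenever $y\le H^{-1/2}$. If $|w|\le1/(4H)$, then (2) gives $1+y^2/2\le1+1/(2H)$, so this condition holds. The Schwarz lemma, applied to $D-D(0)$ on this disc, gives
$$|D(q)-D(0)|\le6S\cdot4Hq\qquad\text{for }q\le1/(4H).$$
For larger $q$, the claim follows from $|D(q)-D(0)|\le2S$. $\blacksquare$

The lower bounds also need the following elementary computation.

**Lemma 4.** *Let $Q$ be finitely supported in $[-\rho,\rho]$, with $\rho>0$. Let $q\in(0,1]$, $z=2\rho/q$, and $Q_\pm=(1-q)Q+q\delta_{\pm z}$. Then the mean $\bar g$ of $Q_\pm$ satisfies $\rho\le\pm\bar g\le3\rho$, and $Q_\pm$ has noise level $\sigma=6\rho/\tau(q)$. In particular, $Q_\pm\in\mathcal P_\pm(q)$.*

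**Proof.** The bounds on the mean are immediate. A sample from $Q$ differs from $\bar g$ by at most $4\rho=2qz$, and the point $\pm z$ differs from it by at most $z$.

Under (B2$_p$), the noise has $L^p$ norm at most $q^{1/p}z+2qz\le3q^{1/p}z=\sigma$.

Under (B2), we have $\sigma^2=9z^2/\ln(e/q)$. The exponential moment is therefore at most
$$q(e/q)^{1/9}+\exp\big(\tfrac49q^2\ln(e/q)\big)\le e^{1/9}+e^{4/9}<e.\qquad\blacksquare$$

**Proof of Lemma 3.** Let $\mathcal A_i=\{\pm(2/q)^j:0\le j\le i\}$, and fix $I$ with $2^I\omega>2$. We only use laws supported on $\mathcal A_I$, so there are finitely many shapes. The attainable laws $\mu_+$ form a convex set, and so do the attainable laws $\mu_-$.

Suppose the lemma is false. Then these two sets are at $\ell_1$ distance at least $2\omega$. By the separation theorem, some function of the shape with values in $[-1,1]$ separates them by $2\omega$. Subtracting a constant, we obtain a function $\Phi$ with $|\Phi|\le2$ whose mean $D(P)$ under $n$ i.i.d. samples from $P$ satisfies
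$$\pm D(P)\ge\omega\quad\text{for all }P\in\mathcal P_\pm(q)\text{ supported on }\mathcal A_I .$$

Let $S_i$ be the maximum of $|D(P)|$ over *all* laws $P$ on $\mathcal A_i$. Since $\delta_1\in\mathcal P_+(q)$, we have $S_i\ge\omega$. For $i<I$, let $Q$ attain $S_i$, and form $Q_\pm$ as in Lemma 4 with $\rho=(2/q)^i$. The numbers $D(Q_+)$ and $D(Q_-)$ have opposite signs, so one of them differs from $D(Q)$ by at least $S_i$.

All mixtures of $Q$ and $\delta_{\pm z}$ are supported on $\mathcal A_{i+1}$. Lemma 2 therefore gives
$$S_i\le24\,q\,n\min\{n,\ln(2e/\omega)\}\,S_{i+1}\le S_{i+1}/2 .$$
Hence $S_I\ge2^I\omega>2$, contradicting $|\Phi|\le2$. $\blacksquare$

### A.2 Details of Section 4.1

**Proof of Theorem 1.** Write $h_t=\|\nabla f(x_t)\|$ and
$$\eta=\frac\alpha{\kappa\sqrt T},\qquad\Lambda=\frac\Delta\alpha+M\alpha+\sigma,\qquad\gamma=\frac1{168\Lambda}.$$
Let $\mathbb E_t$ denote expectation given the past. Since $\bar u\le1/8$, Lemma 1 shows that whenever $16\sigma\bar\tau<h_t\le20\Lambda$,
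$$\langle\nabla f(x_t),\mathbb E_tF_t\rangle\ge\frac{h_t^2/2-h_t^2/4-2\sigma\bar\tau h_t}{h_t+\sigma}\ge\gamma h_t^2.\tag{5}$$

The martingale difference $Z_t=-\langle\nabla f(x_t),F_t-\mathbb E_tF_t\rangle$ conditionally lies in an interval of length $2\kappa h_t$. Apply Hoeffding's lemma with parameter $\gamma/\kappa^2$, and then Ville's inequality. With probability at least $1-\delta$, for all $t$,
$$\sum_{s\le t}Z_s\le\frac\gamma2\sum_{s\le t}h_s^2+\frac{\kappa^2}\gamma\ln\frac1\delta.\tag{6}$$

Work on this event. We may assume that $h_t>16\sigma\bar\tau$ for all $t\le T$, since otherwise the theorem holds. Let $0\le t\le T$, and suppose that $h_1,\dots,h_t\le20\Lambda$. Smoothness, (5) and (6) give
$$f(x_{t+1})-f^\star+\frac{\eta\gamma}2\sum_{s\le t}h_s^2\le\Delta+\frac{M\alpha^2}2+168\alpha\Lambda\frac{\kappa\ln(1/\delta)}{\sqrt T}\le169\alpha\Lambda.\tag{7}$$
It follows that $h_{t+1}^2\le2M(f(x_{t+1})-f^\star)\le338\Lambda^2$, so $h_{t+1}\le20\Lambda$. By induction, (7) holds for $t=T$. Thus
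$$\min_{t\le T}h_t^2\le\frac{338\,\alpha\Lambda}{\eta\gamma T}\le\frac{240^2\Lambda^2\kappa}{\sqrt T}.\qquad\blacksquare$$

**Proof of Proposition 1.** Let $D(P)$ be the mean of $F$ under i.i.d. samples from $P$. Let $S\in[1,\kappa]$ be the supremum of $|D(P)|$ over finitely supported $P$, and choose $Q$ with $|D(Q)|\ge S/2$. Suppose that $D(Q)\le-S/2$. The other case is the mirror image, with $Q_-$ in place of $Q_+$.

Take $q=1/(96\,n\min\{n,\ln(e\kappa)\})$. Lemma 2 gives $D(Q_+)\le-S/2+S/4\le-1/4$. By Lemma 4, $Q_+$ has some noise level $\sigma>0$ and mean $\bar g\ge\sigma\tau(q)/6$.

Feed the algorithm i.i.d. samples from $Q_+$. By Hoeffding's lemma, $\exp(-(x_t-x_1)/(2\bar\eta\kappa^2))$ is a supermartingale. So, with probability at least $1-\delta$, every iterate is at least $a=x_1-2\bar\eta\kappa^2\ln(1/\delta)$.

Define $f'(x)=\bar g+M\min\{x-a,0\}$ and $g(x,\xi)=f'(x)+\xi-\bar g$, with $\xi\sim Q_+$. The function $f$ is convex, $M$-smooth and bounded below. On $[a,\infty)$ the oracle has law $Q_+$. Therefore, with probability at least $1-\delta$, we have $f'(x_t)=\bar g$ for all $t$. The stated bound follows from $\tau(u/96)\ge\tau(u)/96$. $\blacksquare$

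### A.3 Details of Section 4.2

**Proof of Theorem 2, lower bound.** Take $x_1=0$, $\omega=1/(10T)$, $q=1/(192N)$ and $\epsilon=\tau(q)/6$. Since $\ln(20eT)\le4\ln(eT)$, Lemma 3 applies and provides $\pi_\pm$ and $\mu_\pm$. In the *reference run*, we feed the algorithm i.i.d. shapes from $\mu_+$, regardless of its queries.

*The function.* Choose $s\in(\epsilon,2\epsilon)$ such that the reference run almost surely queries neither $s$ nor $-s$. The open intervals of radius $\epsilon$ around these two points are disjoint. So, for some $x^\star\in\{s,-s\}$, the reference output satisfies $|\hat x-x^\star|\ge\epsilon$ with probability at least $1/2$. Define
$$f'(x)=\max\{-\epsilon,\min\{\epsilon,x-x^\star\}\}.$$
Then $f$ is convex and $1$-smooth, with $\Delta\le2\epsilon^2\le1$.

*The oracle.* The reference queries are almost surely distinct. We can therefore partition $\mathbb R$ into equal intervals so short that, with probability at least $0.9$, these queries all fall in different intervals. For each interval, independently draw $P_+\sim\pi_+$ and $P_-\sim\pi_-$.

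At $x\ne x^\star$, the oracle takes the law $P_{\operatorname{sign}f'(x)}$ attached to the interval containing $x$, and rescales it by a positive factor to have mean $f'(x)$. At $x^\star$ it returns $0$. Every realization of this oracle satisfies (B1), with noise level at most $6\epsilon/\tau(q)=1$.

*The coupling.* Average over the random choice of the oracle. When the algorithm queries a point $x\ne x^\star$ in a new interval, the observed shape has conditional law $\mu_+$ or $\mu_-$. It can be coupled with the reference observation with failure probability at most $\omega$.

The two runs thus coincide with probability at least $1-T\omega-0.1=0.8$. Hence $|f'(\hat x)|=\epsilon$ with probability at least $0.3$. Some fixed realization of the oracle also has this property. Finally, $\epsilon\ge\tau(1/N)/1152$ by concavity. $\blacksquare$

**A choice of $k$.** In the upper bounds of Theorems 2 and 3, we may assume that $n$ exceeds a large universal constant $n_0$. Otherwise $N\le n_0^2$, and returning $x_1$ gives error at most $2\le C\tau(1/N)$. For $n\ge n_0$ and $T\ge n^8$, let
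$$k=\min\{\lfloor n/6\rfloor,\lfloor(\ln T)/600\rfloor\}\ge1.$$
Then
$$\bar u\le\frac1{32},\qquad\frac{600}{nk}\le\bar\tau\le C\tau(1/N),\qquad\kappa^4k^6\le e^{66k}\le T^{1/8}.\tag{8}$$

**Proof of Theorem 2, upper bound.** Let $S=\lfloor\sqrt T\rfloor$ and $\alpha=S^{-1/2}$. By (8), $\kappa nk\le T^{1/4}$, and so $\sqrt S\ge160\kappa/\bar\tau$.

Start from $y_1=x_1$. In round $s=1,\dots,S$, query $S$ independent uniform points in the ball of radius $\alpha$ around $y_s$. Let $\bar F$ be the average of the outputs of Algorithm 1 at these points. Set $y_{s+1}=y_s-\alpha\bar F/\|\bar F\|$, using any unit vector if $\bar F=0$. Output a uniformly random point among $y_1,\dots,y_S$. This is a scale-invariant algorithm with at most $T$ queries, which are almost surely distinct.

Fix a round and condition on $y_s$. Let $h=\|\nabla f(y_s)\|$ and $h_0=32(\alpha+\bar\tau)$. Suppose first that $h\ge h_0$, and let $v=\nabla f(y_s)/h$. At each query point, Lemma 1 and smoothness give $A\,\mathbb EF=\lambda hv+\mathbf e'$, where $A\le h+2$ and
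$$\|\mathbf e'\|\le\alpha+2\bar u(h+\alpha)+2\bar\tau\le h/8 .$$
Consequently,
$$\langle\mathbb EF,v\rangle\ge\tfrac35\|\mathbb EF\|\qquad\text{and}\qquad\langle\mathbb EF,v\rangle\ge\frac{3h}{8(h+2)}\ge\frac{\bar\tau}8 .$$
Both inequalities survive averaging over the query point, so they hold for $D=\mathbb E\bar F$. Since $\mathbb E\|\bar F-D\|\le\kappa/\sqrt S$,
$$\mathbb E\Big\langle\frac{\bar F}{\|\bar F\|},v\Big\rangle\ge\frac35-\frac{2\,\mathbb E\|\bar F-D\|}{\|D\|}\ge\frac35-\frac{16\kappa}{\bar\tau\sqrt S}\ge\frac12 .$$

If instead $h<h_0$, the first-order change of $f$ is at most $\alpha h\le\alpha(3h_0-h)/2$. So in both cases,
$$\mathbb E[f(y_{s+1})\mid y_s]\le f(y_s)-\frac\alpha2(h-3h_0)+\frac{\alpha^2}2 .$$
Summing over the rounds and using $\Delta\le1$ gives $\mathbb E\|\nabla f(\hat x)\|\le3h_0+3\alpha\le97\bar\tau$. By (8), this is at most $C\tau(1/N)$. $\blacksquare$

### A.4 Details of Section 4.3

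**Proof of Theorem 3, upper bound.** Use $k$ as in (8), and let $S=\lfloor T/n\rfloor$ and $\alpha=S^{-1/2}$. When $n$ divides $t$, let $F_t$ be $\alpha$ times the output of Algorithm 1 on the last $n$ gradients. Otherwise let $F_t=0$. Each update then uses $n$ i.i.d. gradients from a single point.

Let $\epsilon=32\sigma\bar\tau$ and $X_\epsilon=\{x\in X:f(x)\le\min_Xf+\epsilon\}$. Take $x\in X\setminus X_\epsilon$, let $y$ be its projection on $X_\epsilon$, and let $r=\|x-y\|$. Moving from $x$ toward a minimizer, which is at distance at most $2$, shows by convexity that $r\le2(f(x)-\min_Xf-\epsilon)/\epsilon$. So the mean subgradient $\bar g$ at $x$ satisfies
$$\langle\bar g,x-y\rangle\ge f(x)-f(y)\ge\epsilon r/2 .$$
In Lemma 1 we have $A\le2\sigma$ and $\|\mathbf e\|\le4\sigma\bar\tau$. Hence $\langle\mathbb EF,x-y\rangle\ge2\bar\tau r\ge\bar\tau r^2$.

Let $r_s$ be the distance to $X_\epsilon$ after $s$ updates. Since the projection is nonexpansive,
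$$\mathbb Er_{s+1}^2\le(1-2\alpha\bar\tau)\,\mathbb Er_s^2+\alpha^2\kappa^2,$$
where the case $r_s=0$ is immediate. Unrolling gives
$$\mathbb Er_S^2\le4e^{-2\bar\tau\sqrt S}+\frac{\kappa^2}{2\bar\tau\sqrt S}\le\frac{2\kappa^2}{\bar\tau\sqrt S}\le\bar\tau^2 .$$
The last step uses $S\ge T/(2n)\ge\kappa^4(nk)^6/2$, which follows from (8) and $T\ge n^8$. As $f$ is $\sigma$-Lipschitz, the expected error is at most $33\sigma\bar\tau$. $\blacksquare$

**Proof of Theorem 3, lower bound.** Let $d=1$. The gradients will be i.i.d. with a finitely supported law $P$ of mean $\bar g$, and $f(x)=\bar gx$. All laws below are finitely supported.

The idea is to read the updates backward from time $T$, until they produce a noticeable movement under some law $Q$. Adding a rare large gradient to $Q$ barely changes this movement, but lets us choose the sign of $\bar g$.

*Step 1: the backward walk.* Let $v_j=-F_{T+1-j}$ for $j\le T$. Append $v_{T+1}=x_1-1$, $v_{T+2}=2$, and then zeros. In forward time, the two added steps take any point of $[-1,1]$ to $x_1$. Fix a universal constant $\gamma\in(0,1/4)$, to be chosen later, and let $W_j=\gamma^{-1}\sum_{l\le j}v_l$, with $W_0=0$. Since $\Pi_X(y)\ge\min\{y,1\}$, for every $j$,
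$$x_{T+1}\ge\min\{-1+\gamma W_j,\ 1+\gamma W_0,\ \dots,\ 1+\gamma W_{j-1}\}.$$
So, for $0<a\le1$:

> $(\ast)$ If $W$ reaches $[a,\infty)$ before going below $-1/\gamma$, then $x_{T+1}\ge-1+\gamma a$.

The mirror statement holds with all signs reversed.

*Step 2: blocks.* Split the increments of $W$ into consecutive blocks of length $n$. Split the reversed gradient sequence in the same way, into independent groups $\chi_1,\chi_2,\dots$. Block $i$ depends only on $(\chi_i,\chi_{i+1})$.

Let $E_i$ be the event that, during block $i$, the walk moves by more than $1$ from its value at the start of the block. Let $Y_i$ be the sum of block $i$ multiplied by $\mathbf 1_{E_i^c}$, so that $|Y_i|\le1$. Set
$$Z_j=\sum_{i\le j}Y_i,\qquad K_j=\sum_{i\le j}\mathbb P(E_i).$$

Let $\theta=1/512$, and let $\beta\in(0,1/32]$ be a universal constant chosen later. Let $J$ be the smallest index for which some law $Q$ satisfies
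$$\mathbb E_QZ_J^2\ge\theta\quad\text{or}\quad K_J(Q)\ge\beta .$$
The index exists and is at most $T+2$, because $E_i$ surely occurs in the block containing $v_{T+2}$. Fix such a $Q$. By minimality, under *every* law,
$$\mathbb EZ_j^2<\theta\ \text{ and }\ K_j<\beta\ \text{ for }j<J,\qquad\mathbb EZ_J^2\le4,\qquad K_J\le2.\tag{9}$$

*Step 3: a maximal inequality.* Under any law, $M_j=\mathbb E[Z_j\mid\chi_1,\dots,\chi_j]-\mathbb EZ_j$ is a martingale. By (9), $\mathbb EM_J^2\le4$ and $|Z_j-M_j|\le4$ for $j\le J$. Its $j$-th increment $d_j$ depends only on $(\chi_{j-1},\chi_j)$ and satisfies $|d_j|\le4$. Therefore
$$\mathbb E\Big(\sum_{j\le J}d_j^2\Big)^2\le\Big(\sum_{j\le J}\mathbb Ed_j^2\Big)^2+48\sum_{j\le J}\mathbb Ed_j^2\le208 .$$
The Burkholder–Davis–Gundy inequality, $\mathbb E\max_{j\le J}M_j^4\le C\,\mathbb E(\sum_{j\le J}d_j^2)^2$, now gives
$$\mathbb E\max_{j\le J}Z_j^4\le C_1 ,\tag{10}$$
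where $C_1\ge1$ is universal and does not depend on $\beta$ or $\gamma$.

We can now fix the constants:
$$a=\frac{(\theta/2)^{3/2}}{8\sqrt{C_1}},\qquad\beta=\frac{a^2}4,\qquad\omega=\frac\beta{16}.$$
Choose $\gamma$ so small that $C_1/(1/\gamma-2)^4\le\omega$. By (10), the event
$$\mathcal G=\Big\{\max_{j\le J}|Z_j|\le1/\gamma-2\Big\}$$
has probability at least $1-\omega$ under every law.

*Step 4: the perturbation.* Restart the walk from zero at the beginning of block $i-1$, with block $0$ empty. On $E_i$, the restarted walk leaves $[-1/2,1/2]$ by the end of block $i$. Split $E_i$ into $E_i^+$ and $E_i^-$ according to the direction of its first exit. Let $K_J^\pm=\sum_{i\le J}\mathbb P(E_i^\pm)$.

By (9), each of the quantities $\mathbb EZ_J$, $\mathbb EZ_J^2$, $K_J$, $K_J^+$ and $K_J^-$ satisfies the hypotheses of Lemma 2 with $r=4n$, $S=4$ and $B=4(T+2)^2$. Note that $\ln(eB/S)\le4\ln(eT)$. Take $q=\omega/(1536N)$ and form $Q_\pm$ as in Lemma 4. Then each of these quantities changes by at most $\omega$ when $Q$ is replaced by $Q_+$ or $Q_-$.

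We now show that, with probability at least $\omega$, either the premise of $(\ast)$ holds under $Q_+$ or its mirror image holds under $Q_-$.

*Case 1: $K_J(Q)<\beta$.* Then $\mathbb E_QZ_J^2\ge\theta$. Suppose that $\mathbb E_QZ_J\ge0$, the other sign being symmetric, and work under $Q_+$. We have $\mathbb EZ_J^2\ge\theta/2$ and $\mathbb EZ_J\ge-\omega$. Hölder's inequality and (10) give
$$\mathbb E|Z_J|\ge\frac{(\mathbb EZ_J^2)^{3/2}}{(\mathbb EZ_J^4)^{1/2}}\ge8a,$$
so $\mathbb E(Z_J)_+\ge3a$. By Cauchy–Schwarz and (9), $\mathbb E(Z_J)_+\le a+2\sqrt{\mathbb P(Z_J\ge a)}$. Hence $\mathbb P(Z_J\ge a)\ge a^2$.

Thus, with probability at least $a^2-(\beta+\omega)-\omega\ge\omega$, we have $Z_J\ge a$, none of $E_1,\dots,E_J$ occurs, and $\mathcal G$ holds. On this event $W$ agrees with $Z$ at the ends of the first $J$ blocks, and stays above $-1/\gamma$ throughout them. So the premise of $(\ast)$ holds.

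*Case 2: $K:=K_J(Q)\ge\beta$.* Suppose that $K_J^+(Q)\ge K/2$, the other sign being symmetric, and work under $Q_+$. Then $K_J^+\ge3K/8$ and $K_J\le2K$. For $i\le J$, let
$$H_i=\{|Z_{i-2}|\le1/4\}\cap E_1^c\cap\dots\cap E_{i-2}^c,$$
with $H_1$ and $H_2$ the sure event. The event $H_i$ depends only on $\chi_1,\dots,\chi_{i-1}$, so it is independent of $E_i$. By (9), $\mathbb P(H_i^c)\le16\theta+\beta\le1/16$. It follows that
$$\sum_{i\le J}\mathbb P(E_i^+\cap H_i)\ge K_J^+-\frac{K_J}{16}\ge\frac K4 .$$

At most two of these events can occur together, because $H_{i'}$ excludes $E_i$ when $i'\ge i+2$. So, with probability at least $K/8-\omega\ge\omega$, one of them occurs along with $\mathcal G$. On $E_i^+\cap H_i\cap\mathcal G$, the walk stays above $-1/\gamma$ through block $i-2$. It then stays at or above $-3/4$ until it exceeds $1/4\ge a$. Again the premise of $(\ast)$ holds.

*Conclusion.* For one of the laws $Q_\pm$, with probability at least $\omega$, the point $x_{T+1}$ is at distance at least $\gamma a$ from the minimizer $\mp1$. By Lemma 4, this law defines a problem of some scale $\sigma$, with $\sigma\tau(q)/6\le|\bar g|\le\sigma$. Therefore
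$$\frac{\mathbb Ef(x_{T+1})-\min_Xf}\sigma\ge\frac{\omega\gamma a}6\,\tau\!\left(\frac\omega{1536N}\right)\ge c\,\tau(1/N).\qquad\blacksquare$$
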